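# VARIABLE KERNEL ESTIMATES: THE EXACT ORDER OF THE PRICE OF TUNING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Devroye and Lugosi proved that a bandwidth which varies with the location cannot be tuned: on bounded monotone convex densities, every data-based choice misses the optimal expected L1 error by a factor of order at least $n^{1/10}$. We determine the order of this factor. If height times length of support is at most $B\ge 7/3$, then for the usual nonnegative kernels, the normal kernel included, it is $\min(\sqrt n,\,n^{1/10}(\log B)^{2/5})$, uniformly in $n$ and $B$. No class of densities gives more than $\sqrt n$. The lower bound extends to kernels of every order. For bounded convex densities on the $d$-dimensional cube and nonnegative kernels of bounded support, the factor is of order $n^{1/6}/\log n$ when $d=2$ and $n^{1/21}$ when $d=3$. Contrary to what had been predicted, it is bounded when $d=4$, and at most $1+o(1)$ when $d\ge5$.

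KEYWORDS AND PHRASES. Density estimation, local bandwidth, zero-bias bandwidth, convex densities, oracle inequality, minimax risk.

MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07.

RUNNING HEAD: THE PRICE OF TUNING

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations with a common unknown density $f$ on $\mathbb R^d$. A kernel is an integrable Borel function $K$ with $\int K=1$, and the kernel estimate with bandwidth $h>0$ is

$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(u)=h^{-d}K(u/h).$$

Under mild conditions on $K$, a single number $h$ can be selected from the data at the asymptotic cost of a constant factor in the expected L1 error (Devroye and Lugosi, 1996).

In the variable kernel estimate, $h$ is a Borel function of $x$. The smallest error available to someone who knows $f$ is

$$J_n(f)=\inf_{h:\mathbb R^d\to(0,\infty)}\mathbf E\int|f_{n,h(x)}(x)-f(x)|\,dx .$$

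A data-based bandwidth is a positive Borel function $H(x)=H(x;X_1,\dots,X_n)$. For a class $\mathcal F$ of densities, define the *price of tuning* and the minimax risk by

$$\Lambda_n(\mathcal F)=\inf_H\sup_{f\in\mathcal F}\frac{\mathbf E\int|f_{n,H(x)}(x)-f(x)|\,dx}{J_n(f)},\qquad R_n(\mathcal F)=\inf_{g_n}\sup_{f\in\mathcal F}\mathbf E\int|g_n-f| .$$

Here $g_n$ ranges over all estimates, and a positive number divided by zero is infinite.

Let $\mathcal F_B$ consist of the densities on the line that vanish off some interval $(t,t+s)$, are nondecreasing and convex on it, and satisfy $s\sup f\le B$. For symmetric nonnegative square-integrable kernels of bounded support, Devroye and Lugosi (2000) proved that

$$\Lambda_n(\mathcal F_{7/3})\ge c\,n^{1/10}.\tag{1}$$

They predicted a similar phenomenon for bounded convex densities on a cube in every dimension.

Their argument rests on the zero-bias bandwidths noticed by Hazelton (1996) and studied by Sain and Scott (2002), and so do our lower bounds. We know of no later improvement of (1), and of no matching upper bound. Oracle inequalities for varying bandwidths have been obtained by Goldenshluger and Lepski (2014) and, in the white noise model, by Lepski (2015). Their benchmarks are majorants of the risk, and not $J_n(f)$. The minimax side of the problem is well understood: see Birgé (1987) for monotone densities, and Devroye and Lugosi (2001), Chan, Diakonikolas, Servedio and Sun (2014), and Baraud, Halconruy and Maillard (2022) for convex and concave ones.

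Our main result implies that for the uniform, Epanechnikov and normal kernels, among others,

$$\Lambda_n(\mathcal F_B)\asymp\min\left(\sqrt n,\ n^{1/10}(\log B)^{2/5}\right),\qquad n\ge1,\quad 7/3\le B\le\infty .$$

The symbol $\asymp$ means that the ratio of the two sides lies between two positive constants, which here depend on $K$ only. Thus the exponent in (1) is exact for fixed $B$, and rises to $1/2$ as $B$ grows. Section 3 shows that one density can nearly attain the order $\sqrt n$ at all large sample sizes. Section 4 shows that the prediction for the cube is correct in dimensions two and three, and false from dimension four on.

## 2. The main result.

Call a kernel on the line *regular* if it is symmetric and square-integrable, and either has bounded support or is nonnegative with finite variance. In the first case it may take negative values and have any order. Call a kernel on $\mathbb R^d$ *positive at the origin* if, for some $a,b,r$,

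$$0<a\le K\le b<\infty\quad\text{on }[-r,r]^d,\qquad r>0.\tag{2}$$

THEOREM 1. *Let $d=1$, $n\ge1$ and $7/3\le B\le\infty$.*

A. *There is a universal constant $C$ such that, for every nonnegative kernel,*
$$\Lambda_n(\mathcal F_B)\le C\min\left(\sqrt n,\ n^{1/10}(\log B)^{2/5}\right).$$

B. *If $K$ is regular, then $\Lambda_n(\mathcal F_B)\ge c\,n^{1/10}$.*

C. *If $K$ is regular and positive at the origin, then*
$$\Lambda_n(\mathcal F_B)\ge c\min\left(\sqrt n,\ n^{1/10}(\log B)^{2/5}\right).$$

*In B and C, the constant $c>0$ depends on $K$ only.*

Lemmas 1 to 4 give the upper bound, and Lemmas 5 to 7 the lower bounds. Lemmas 2, 3 and 5 hold in every dimension. The letters $c,C$ denote positive constants that may change from line to line. We write $\kappa=\int K^2$ and

$$e(x,h)=\mathbf E|f_{n,h}(x)-f(x)|.$$

We first show that $J_n(f)$ is never of smaller order than $1/\sqrt n$. For fixed bandwidths, such a bound is due to Devroye (1989a). The use of Khintchine's inequality in this context goes back to Devroye and Györfi (1985).

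LEMMA 1. *Let $Y,Y_1,\dots,Y_n$ be i.i.d. and nonnegative, and let $\nu=\mathbf P\{Y\ne Y_1\}$. For every real $z$,*

$$\mathbf E\Big|\frac1n\sum_{i=1}^nY_i-z\Big|\ge\frac{\mathbf E|Y-z|}{4\sqrt{1+(n-1)\nu}} .$$

PROOF. Denote the left side by $e$. We may assume that $\mathbf EY<\infty$. Let $Z_i=Y_i-Y_i'$, where $(Y_i')$ is an independent copy of $(Y_i)$, and let $N_i$ count the indices $j\ne i$ with $Z_j\ne0$. The $Z_i$ are independent and symmetric. Apply in turn Khintchine's inequality with the constant of Szarek (1976), the Cauchy–Schwarz inequality, and Jensen's inequality:

$$2ne\ge\mathbf E\Big|\sum_iZ_i\Big|\ge\frac1{\sqrt2}\mathbf E\sqrt{\sum_iZ_i^2}\ge\frac1{\sqrt2}\sum_i\mathbf E\frac{|Z_i|}{\sqrt{1+N_i}}\ge\frac{n\,\mathbf E|Z_1|}{\sqrt{2(1+(n-1)\nu)}} .$$

Also $\mathbf E|Y-z|\le\mathbf E|Y-\mathbf EY|+|\mathbf EY-z|\le\mathbf E|Z_1|+e$. The claim follows because $1+\sqrt8<4$. □

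LEMMA 2. *If $K\ge0$, then $J_n(f)\ge1/(64\sqrt n)$ for every density $f$.*

PROOF. Fix $h(\cdot)$ and put $k(x,y)=K_{h(x)}(x-y)$. By Lemma 1, it suffices to show that

$$I=\iint|k(x,y)-f(x)|f(y)\,dy\,dx\ge\frac1{16}.$$

Let $X,X'$ be independent with density $f$, and let $m$ be a median of the first coordinate of $X$. Set $\omega(x,y)=4$ if $(y_1-x_1)(m-x_1)>0$, and $\omega(x,y)=1$ otherwise. Let $\vartheta=\int_{u_1<0}K$. Whatever $h(x)$ is, $\int\omega(x,y)k(x,y)\,dy$ equals $1+3\vartheta$ for $x_1<m$, and $1+3(1-\vartheta)$ for $x_1>m$.

For $f(y)>0$, define $w(x,y)=\min(8,\ \omega(x,y)f(x)/f(y))$. Then

$$\iint w(x,y)k(x,y)f(y)\,dy\,dx\le\iint\omega(x,y)k(x,y)f(x)\,dy\,dx=\frac52 .$$

On the other hand,

$$w(X,X')+w(X',X)\ge2\sqrt{\omega(X,X')\,\omega(X',X)}.$$

This is the arithmetic-geometric mean inequality if neither term is truncated. Otherwise the left side is at least 8, and the right side is at most 8.

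The product under the root is 16 if the first coordinates of $X$ and $X'$ are on opposite sides of $m$, which has probability $1/2$. It is almost surely 4 otherwise. Hence $\mathbf Ew(X,X')\ge3$, and

$$8I\ge\iint w(x,y)\,(f(x)-k(x,y))f(y)\,dy\,dx\ge3-\frac52 .\qquad\square$$

Next we choose the bandwidth at each point so as to imitate a pilot estimate. This is a pointwise form of the idea behind the double kernel method (Devroye, 1989b).

LEMMA 3. *For every kernel, every estimate $g_n$ and every $\eta>0$, there is a data-based bandwidth $H$ such that, for all densities $f$,*

$$\mathbf E\int|f_{n,H(x)}(x)-f(x)|\,dx\le J_n(f)+2\,\mathbf E\int|g_n-f|+\eta .$$

PROOF. Let $\varphi$ be the standard normal density. Enumerate the positive rationals, and let $H(x)$ be the first one at which $|f_{n,h}(x)-g_n(x)|$ is within $\eta\varphi(x)$ of its infimum over rational $h$. This function is Borel.

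Fix $x$ and a real $h>0$. Dilation is continuous in $L_1$, so there are rationals $h_j\to h$ with $K_{h_j}\to K_h$ almost everywhere. Then $f_{n,h_j}(x)\to f_{n,h}(x)$ almost surely. Therefore, almost surely,

$$|f_{n,H(x)}(x)-f(x)|\le|f_{n,h}(x)-f(x)|+2|g_n(x)-f(x)|+\eta\varphi(x).$$

Take $h=h(x)$, integrate the expectations, and minimize over $h(\cdot)$. □

By Lemmas 2 and 3, for $K\ge0$ and any class $\mathcal F$ in any dimension,

$$\Lambda_n(\mathcal F)\le1+\frac{2R_n(\mathcal F)}{\inf_{f\in\mathcal F}J_n(f)}\le1+128\sqrt n\,R_n(\mathcal F)\le1+128\sqrt n .\tag{3}$$

The last step uses the estimate $g_n=0$.

To bound $R_n$, we use the minimum distance estimate (Yatracos, 1985; Devroye and Lugosi, 2001). Let $\mathcal D$ be a class of densities for which the sets $\{g>g'\}$, $g,g'\in\mathcal D$, form a class of Vapnik–Chervonenkis dimension at most $V$, where $V\ge1$. Then some estimate $g_n$ satisfies, for all $f$ and with a universal $C$,

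$$\mathbf E\int|g_n-f|\le3\inf_{g\in\mathcal D}\int|g-f|+C\sqrt{V/n}.\tag{4}$$

Bounds like the next one appear in Baraud, Halconruy and Maillard (2022). We include a short proof of the form we need.

LEMMA 4. *For $B\ge2$, $R_n(\mathcal F_B)\le C\min(1,(\log B/n)^{2/5})$, where $C$ is universal.*

PROOF. A monotone convex function with values in $[0,v]$, on an interval of length $l$, has a piecewise linear interpolant with $m$ pieces and L1 error at most $\pi lv/m^2$. To see this, scale to $l=v=1$ and cut the graph into $m$ arcs of length at most $2/m$. If the tangent turns by $\alpha_i$ along the $i$-th arc, then $\sum\alpha_i\le\pi/2$. That arc lies in a rectangle of height $\alpha_i/m$ erected on its chord, and these rectangles have total area at most $\pi/m^2$.

As $R_n\le1$, we may assume that $D=\lceil\log_2B\rceil\le n$. To approximate $f\in\mathcal F_B$, make an affine change of variable so that $f$ is nonincreasing on $(0,1)$ and bounded by $B$. Cut $(0,1)$ at the points $2^{-j}$, $1\le j\le D$. The sum over the pieces of length times height is at most

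$$2^{-D}B+\sum_{j=1}^D2^{-j}f(2^{-j})\le1+2\int f=3 .$$

So $f$ has an interpolant with $k=(D+1)m$ pieces and error at most $3\pi/m^2$. Normalizing it to a density at most doubles the error.

Let $\mathcal D$ consist of all densities that vanish off a bounded open interval, and are continuous with at most $k$ linear pieces on it. Each set $\{g>g'\}$ is a union of at most $4k+3$ intervals, so $V\le8k+6$. By (4),

$$R_n(\mathcal F_B)\le C\left(m^{-2}+\sqrt{Dm/n}\right).$$

Take $m=\lceil(n/D)^{1/5}\rceil$. □

For the lower bounds we follow Devroye and Lugosi (2000) in using the inequality

$$\Lambda_n(\mathcal F)\ge\frac{R_n(\mathcal G)}{\sup_{f\in\mathcal G}J_n(f)},\qquad\mathcal G\subseteq\mathcal F.\tag{5}$$

The next lemma is their zero-bias argument in a general form.

LEMMA 5. *Let $f$ be bounded and $\kappa<\infty$. Suppose that for each $x$ in a Borel set $S$ there is an $h_0(x)>0$ with $f*K_{h_0(x)}(x)\ge f(x)>0$. Then there is a Borel function $h^*\ge h_0$ on $S$ such that $f_{n,h^*(x)}(x)$ is unbiased,*

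$$n\,e(x,h^*(x))^2\le\int K_{h^*(x)}(x-y)^2f(y)\,dy\le\frac{\kappa\sup f}{h_0(x)^d},\tag{6}$$

*and*

$$J_n(f)\le\int_Se(x,h^*(x))\,dx+\int_{S^c}f .$$

PROOF. The function $f*K_h(x)$ is continuous in $(x,h)$, and

$$\mathbf E|f_{n,h}(x)|\le\|f\|_2\sqrt{\kappa/h^d}\to0\qquad(h\to\infty).$$

So there is a largest $h=h^*(x)$ with $f*K_h(x)\ge f(x)$, and equality holds there. The function $h^*$ is Borel, since $h^*(x)\ge t$ if and only if $\sup_{h\ge t}f*K_h(x)\ge f(x)$. The Cauchy–Schwarz inequality gives (6). Off $S$, take $h(x)$ so large that $\mathbf E|f_{n,h(x)}(x)|\le\eta\varphi(x)$, and let $\eta\to0$. □

We now attach a fixed heavy head to a light tail. At a point of the tail, a window wide enough to reach the head removes the bias, whatever the tail looks like. Since $K$ is symmetric, we may work with mirror images of the members of $\mathcal F_B$. Let $\Psi$ be the class of nonincreasing convex densities on $(0,\infty)$ that are affine on $(0,1]$. Each of them is bounded by 2. Functions on $(0,\infty)$ are extended by zero.

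LEMMA 6. *Let $K$ be regular. There are constants $p,\varepsilon\in(0,1/10]$ and $C$, and a nonincreasing convex function $g$ on $(0,\infty)$, all depending on $K$ only, with the following properties. The function $g$ vanishes on $[1,\infty)$, $g\le2-p$, and $\int g=1-p$. Moreover,*

$$J_n(g+p\psi)\le C/\sqrt n\qquad(n\ge1)$$

*in each of these cases:*

(i) *$\psi\in\Psi$ vanishes beyond $1+\varepsilon$;*

(ii) *$\psi\in\Psi$ is arbitrary and $K$ is positive at the origin.*

PROOF. *Choice of $\varepsilon$ and $p$.* Let $\tau(x)=2(1-x)_+$ for $x>0$. By Fubini's theorem,

$$\int_0^\infty v^{-2}\int_0^vuK(u)\,du\,dv=\int_0^\infty K=\frac12 .$$

Hence there is a $v>0$ for which

$$\beta=\tau*K_{1/v}(1)=\frac2v\int_0^vuK(u)\,du>0 .$$

Choose $\varepsilon\le1/10$ so that $\tau*K_{1/v}\ge\beta/2$ on $[1,1+\varepsilon]$. Choose $p\le1/10$ so that $(2+4\|K\|_1)p\le\beta/2$. If (2) holds, put $\alpha=a/(2+2\|K\|_1)$ and require also that $p\le r\alpha$.

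*Choice of $g$.* If $K$ has bounded support, let $\chi=0$. Otherwise let $W$ have density $K$ and variance $\sigma^2$, and set

$$\chi(x)=\frac{24A^2}{\sigma^2}\int_0^1(y-x)_+\,y^{-3}\,\mathbf P\Big\{W^2\ge\frac{A^2}{2y}\Big\}\,dy,\qquad x>0 .$$

This function is nonincreasing and convex. A change of variable gives $\chi(0+)=48\sigma^{-2}\,\mathbf E(W^2-A^2/2)_+$. Fix $A$ so large that

$$\chi(0+)\le p,\qquad\mathbf E\{W^2;\,0\le W\le A/2\}\ge\sigma^2/4 .$$

In both cases let $g=(1-p-\int\chi)\tau+\chi$. It has the stated shape, height and integral. The density $f=g+p\psi$ satisfies $f\le3$ and $|f-\tau|\le4p$. We apply Lemma 5 with $S=\{f>0\}$.

*The points $0<x<1$.* If $K$ vanishes off $[-s,s]$, then $f$ is affine on $(0,1)$. By symmetry, we may take $h_0(x)=\min(x,1-x)/s$.

Otherwise take $h_0=x^{3/2}/A$, and put $T=x/h_0=A/\sqrt x\ge A$. On $[x/2,x]$,

$$f''=\chi''\ge\mu,\qquad\text{where }\mu=\frac{24\,\mathbf P\{|W|\ge T\}}{\sigma^2h_0^2}.$$

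On $(0,\infty)$, $f$ lies above its tangent at $x$. At $y\in[x/2,x]$ it exceeds that tangent by at least $\mu(y-x)^2/2$. As $W$ is symmetric,

$$\begin{aligned}f*K_{h_0}(x)&\ge\mathbf E\{f(x-h_0W);\,|W|<T\}\\&\ge f(x)\mathbf P\{|W|<T\}+\frac{\mu h_0^2}2\,\mathbf E\{W^2;\,0\le W\le T/2\}\\&\ge f(x)\mathbf P\{|W|<T\}+3\,\mathbf P\{|W|\ge T\}\ \ge\ f(x).\end{aligned}$$

In either case $\int_0^1h_0(x)^{-1/2}dx<\infty$. By (6), the interval $(0,1)$ contributes at most $C/\sqrt n$.

*The points $x\ge1$ in case (i).* For $1\le x\le1+\varepsilon$,

$$f*K_{1/v}(x)\ge\beta/2-4p\|K\|_1\ge2p\ge f(x).$$

So $h_0=1/v$ will do, and these points contribute at most $C/\sqrt n$.

*The points $x\ge1$ in case (ii).* Where $f(x)>0$, take $h_0=\alpha/f(x)$. Since $\psi$ is a nonincreasing density, $xf(x)=px\psi(x)\le p$, and so $x\le rh_0$. Thus $a/h\le K_h(x-y)\le b/h$ whenever $h\ge h_0$ and $0<y<x$. Furthermore, $\int_0^xf\ge1/2$, and $f(y)\le f(x)$ for $y>x$. Splitting the integrals at $x$, we get

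$$f*K_{h_0}(x)\ge\frac a{2h_0}-\|K\|_1f(x)=f(x)$$

and, for all $h\ge h_0$,

$$\int K_h(x-y)^2f(y)\,dy\le\frac{b^2}{h^2}+\frac{\kappa f(x)}h\le\Big(\frac{b^2}{\alpha^2}+\frac\kappa\alpha\Big)f(x)^2 .$$

By (6), $e(x,h^*(x))\le Cf(x)/\sqrt n$. The integral of this bound is at most $C/\sqrt n$, however long the tail is. □

It remains to find tails that are hard to estimate. We use the following form of Assouad's lemma (Assouad, 1983; Devroye, 1987, p. 60). Let $f_0$ be a density, and let $\xi_1,\dots,\xi_N$ have disjoint supports and satisfy

$$\int\xi_i=0,\qquad|\xi_i|\le f_0,\qquad\int\frac{\xi_i^2}{f_0}\le\frac1{8n}.$$

Neighboring members of $\mathcal G=\{f_0+\sum_i\theta_i\xi_i:\theta_i=\pm1\}$ then have Hellinger affinity at least $1-1/(8n)$, and the lemma gives

$$R_n(\mathcal G)\ge\frac12\sum_i\int|\xi_i| .\tag{7}$$

As in Birgé (1987), the perturbations are spread over geometrically growing scales.

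LEMMA 7. *Let $g,p,\varepsilon$ be as in Lemma 6, and let $1\le M\le n$ be an integer. There is a family $\mathcal G$ of densities $g+p\psi$, with $\psi\in\Psi$ vanishing beyond $2^{M-1}(1+\varepsilon)$, such that $R_n(\mathcal G)\ge c(M/n)^{2/5}$. Here $c$ depends on $K$ only.*

PROOF. Let $q(x)=c_0\int_1^{1+\varepsilon}(y-x)_+dy$ for $x>0$, where $c_0$ makes $q$ a density. On $(1,1+\varepsilon/2)$ we have $q''=c_0$ and $q\ge q_0$, where $q_0=q(1+\varepsilon/2)>0$. Fix a smooth $\zeta\not\equiv0$, with compact support in $(0,\varepsilon/2)$, such that

$$\int\zeta=0,\qquad|\zeta''|\le c_0,\qquad|\zeta|\le q_0,\qquad\int\zeta^2\le q_0/8 .$$

For integers $0\le i<k$, put $\zeta_i(x)=k^{-2}\zeta(k(x-1)-i\varepsilon/2)$. These functions have disjoint supports in $(1,1+\varepsilon/2)$. Every function $q+\sum_i\pm\zeta_i$ is convex on $(0,\infty)$ and vanishes beyond $1+\varepsilon$. It is therefore nonincreasing, and belongs to $\Psi$.

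Given a probability vector $(w_j)_{j\ge0}$ and signs $\theta_{ij}$, define

$$\psi_\theta(x)=\sum_jw_j2^{-j}\Big(q+\sum_i\theta_{ij}\zeta_i\Big)(2^{-j}x).\tag{8}$$

Then $\psi_\theta\in\Psi$, and $g+p\psi_\theta=f_0+\sum\theta_{ij}\xi_{ij}$, where $\xi_{ij}(x)=pw_j2^{-j}\zeta_i(2^{-j}x)$. The $\xi_{ij}$ have disjoint supports, and $f_0\ge pw_j2^{-j}q_0$ on the support of $\xi_{ij}$. Hence

$$|\xi_{ij}|\le f_0,\qquad\int|\xi_{ij}|=\frac{pw_j}{k^3}\int|\zeta|,\qquad\int\frac{\xi_{ij}^2}{f_0}\le\frac{w_j}{8k^5}.$$

Take $w_j=1/M$ for $0\le j<M$, and $k=\lceil(n/M)^{1/5}\rceil\le2(n/M)^{1/5}$. By (7), $R_n(\mathcal G)\ge p\int|\zeta|/(2k^2)\ge c(M/n)^{2/5}$. □

PROOF OF THEOREM 1. Part A follows from (3) and Lemma 4.

For the densities of Lemma 7, height times length of support is at most

$$(2+p)(1+\varepsilon)2^{M-1}<\tfrac73\,2^{M-1}.$$

Part B follows from (5), Lemma 6(i) and Lemma 7 with $M=1$.

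For part C, take $M=\min(n,\,1+\lfloor\log_2(3B/7)\rfloor)$, so that $M\ge c\min(n,\log B)$. The mirror image of $\mathcal G$ lies in $\mathcal F_B$. By (5), Lemma 6(ii) and Lemma 7, $\Lambda_n(\mathcal F_B)\ge c\sqrt n\,(M/n)^{2/5}$. □

## 3. One bad density for all large sample sizes.

The family in Lemma 7 changes with $n$. Devroye and Lugosi (2000, Theorem 2) also found, for any $a_n\downarrow0$, a single piecewise convex density of bounded support whose ratio exceeds $a_nn^{1/10}$ along a subsequence. With unbounded support, we obtain a convex density, the best possible rate, and all large $n$. The proof is in the spirit of the slow convergence theorems of Birgé (1986) and Devroye (1995).

THEOREM 2. *Let $d=1$.*

A. *Let $K$ be regular and positive at the origin, let $0<a_n\to0$, and let $H_n$ be any data-based bandwidths. There is a bounded nonincreasing convex density $f$ on $(0,\infty)$ such that, for all sufficiently large $n$,*
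$$\frac{\mathbf E\int|f_{n,H_n(x)}(x)-f(x)|\,dx}{J_n(f)}\ge a_n\sqrt n .$$

B. *If $K\ge0$, there are data-based bandwidths $H_n$ for which this ratio is $o(\sqrt n)$ for every density $f$.*

PROOF. For part B, apply Lemma 3 with $\eta=1/n$ and an estimate that is L1 consistent for all densities, such as the histogram with bin width $n^{-1/2}$ (Devroye and Györfi, 1985). Then use Lemma 2.

For part A, let $C$ be the constant of Lemma 6, and let $\gamma=p\int|\zeta|$. Choose $n_1<n_2<\cdots$ such that $Ca_n\le\gamma2^{-m}/16$ for $n\ge n_m$. Split the indices $j\ge0$ into consecutive blocks $G_1,G_2,\dots$ with $|G_m|=2n_{m+1}$, and put $w_j=2^{-m}/|G_m|$ for $j\in G_m$. Use (8) with $k=1$, and write

$$f_\theta=g+p\psi_\theta=f_0+\sum_j\theta_j\xi_j .$$

By Lemma 6(ii), $J_n(f_\theta)\le C/\sqrt n$ for all $\theta$ and $n$.

Draw the $\theta_j$ as independent fair signs, and then draw the sample from $f_\theta$. Let $\Delta_n$ be the L1 error of the estimate, and suppose that $n_m\le n<n_{m+1}$. At least $n_{m+1}$ of the intervals $I_j=(2^j,2^{j+1})$, $j\in G_m$, contain no observation. Their signs do not enter the likelihood, so given the sample they remain independent and fair.

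By the triangle inequality, one of the two values of $\theta_j$ makes the error on $I_j$ at least $\int|\xi_j|=\gamma w_j$. By Hoeffding's inequality, this value occurs for at least $n_{m+1}/4$ of the empty intervals, except with probability at most $e^{-n_{m+1}/8}$. When it does, $\Delta_n\ge\gamma2^{-m}/8\ge2Ca_n$. Thus

$$\mathbf P\{\Delta_n<2Ca_n\}\le e^{-n/8}\qquad(n\ge n_1).$$

It follows that $\sum_n\mathbf P\{\Delta_n<2Ca_n\mid\theta\}<\infty$ for almost every $\theta$. For any such $\theta$, $\mathbf E\{\Delta_n\mid\theta\}\ge Ca_n$ for all large $n$. □

## 4. Extensions to higher dimensions.

Let $d\ge2$. Let $\mathcal C_B$ be the class of densities that vanish off $(0,1)^d$, are convex on that cube, and are bounded by $B$. Throughout this section, $K$ is nonnegative and square-integrable, has bounded support, and satisfies $K(-u)=K(u)$. After rescaling, it vanishes off $[-1,1]^d$. Constants may depend on $K$, $d$ and $B$.

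Devroye and Lugosi (2000, Section 4) suggested that $J_n(f)=O(1/\sqrt n)$ on $\mathcal C_B$, and that tuning should therefore fail in every dimension. In fact the boundary of the cube rules out this rate for every member of the class.

THEOREM 3. *Let $1<B<\infty$ and $n\ge2$. Then*

$$\Lambda_n(\mathcal C_B)\asymp\begin{cases}n^{1/6}/\log n,&d=2,\\ n^{1/21},&d=3,\\ 1,&d=4,\end{cases}$$

*while for $d\ge5$,*

$$\Lambda_n(\mathcal C_B)\le1+C\,n^{-\frac{d-4}{d(d+4)}} .$$

The main step is to find the order of the optimal error of each density in the class.

LEMMA 8. *Let $r_n=n^{-1/2}\log n$ if $d=2$, and $r_n=n^{-1/d}$ if $d\ge3$. For $1<B<\infty$, we have $J_n(f)\asymp r_n$, uniformly over $f\in\mathcal C_B$ and $n\ge2$.*

PROOF. For each fixed $t_0>0$,

$$\int_0^{t_0}\frac{dt}{\sqrt{1+nt^d}}\asymp r_n .\tag{9}$$

*Upper bound.* Let $\delta(x)$ be the distance from $x\in(0,1)^d$ to the boundary. By Jensen's inequality, $f*K_{\delta(x)}(x)\ge f(x)$, so Lemma 5 applies on $\{f>0\}$ with $h_0=\delta$. A nonnegative unbiased estimate has expected error at most $2f(x)\le2B$. Together with (6), this gives

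$$e(x,h^*(x))\le C(1+n\delta(x)^d)^{-1/2}.$$

Integrate and use (9).

*Lower bound.* We find many points near the boundary at which every large bandwidth has a large bias. Choose $\eta\in(0,1)$, and then $t_0>0$, such that

$$B\sqrt{2^{d+1}\kappa\eta}\le\frac1{32},\qquad t_0\le\frac1{4B},\qquad B(2t_0/\eta)^d\le\frac12 .$$

Fix $0<t\le t_0$. For $z\in(0,1)^{d-1}$, let $u(z)=\max(f(t,z),f(1-t,z))$. By convexity, $f(s,z)\le u(z)$ for $t\le s\le1-t$. Hence $\int u\ge1-2tB\ge1/2$.

Put $\lambda_j=\frac14(5/4)^j$ and $E_j=\{u\ge\lambda_j\}$, and write $|\cdot|$ for Lebesgue measure. From $\int u\le1/4+B|E_0|$ we get $|E_0|\ge1/(4B)$. If $j_1$ is the first index with $\lambda_{j_1}>B$, then $E_{j_1}$ is empty. Let $\rho=\eta/(2\cdot3^{d-1})$, and let $j$ be the first index with $|E_{j+1}|\le\rho|E_j|$. Then $j<j_1$, and

$$|E_j|\ge\rho^{j_1}/(4B).$$

Call $z\in E_j$ *good* if $E_{j+1}$ fills at most a fraction $\eta$ of each axis-parallel cube centered at $z$. By the Hardy–Littlewood maximal inequality, the other points of $E_j$ have measure at most $3^{d-1}|E_{j+1}|/\eta\le|E_j|/2$. So the good points have measure at least $\rho^{j_1}/(8B)$, a number that depends on neither $f$ nor $t$.

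Let $z$ be good. Let $x$ be one of the points $(t,z)$, $(1-t,z)$ with $f(x)=u(z)\ge\lambda_j$. We bound $e(x,h)$ from below for all $h$.

Suppose first that $h\ge t/\eta$. Let $D$ be the set of points $y=(y_1,y')$ in $x+[-h,h]^d$ for which $y_1\in(0,t)\cup(1-t,1)$ or $y'\in E_{j+1}$. Then

$$|D|\le2t(2h)^{d-1}+\eta(2h)^d\le2\eta(2h)^d .$$

By the Cauchy–Schwarz inequality, $\int_DK_h(x-y)f(y)\,dy\le1/32$. In the rest of the window, $f\le\lambda_{j+1}$, and $f$ vanishes outside the slab $t\le y_1\le1-t$. This slab lies on one side of $x$, so by symmetry it receives kernel mass at most $1/2$. Therefore

$$e(x,h)\ge f(x)-f*K_h(x)\ge\lambda_j-\frac{\lambda_{j+1}}2-\frac1{32}=\frac{3\lambda_j}8-\frac1{32}\ge\frac1{16}.$$

Suppose next that $h<t/\eta$, and let $Y=K_h(x-X_1)$. Then $\mathbf P\{Y\ne0\}\le B(2t/\eta)^d\le1/2$. It follows that $\mathbf E|Y-f(x)|\ge f(x)/2\ge1/8$, and that $\nu\le2B(2t/\eta)^d$ in Lemma 1. That lemma gives $e(x,h)\ge c(1+nt^d)^{-1/2}$.

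Thus, for every bandwidth function and every $t\le t_0$, the integral of $e(x,h(x))$ over the two sections $x_1=t$ and $x_1=1-t$ is at least $c(1+nt^d)^{-1/2}$. Integrate over $t$ and use (9). □

The minimax rate follows from standard tools.

LEMMA 9. *For $1<B<\infty$, $R_n(\mathcal C_B)\asymp n^{-2/(d+4)}$.*

PROOF. Guntuboyina and Sen (2013) showed that, for small $\eta$, the convex functions on the cube with absolute value at most $B$ can be covered by $\exp(C\eta^{-d/2})$ balls of radius $\eta$ in $L_1$. Hence $\mathcal C_B$ contains a $2\eta$-net $\mathcal D$ of at most that size. For this net, (4) holds with $V\le C\eta^{-d/2}$. Taking $\eta$ of order $n^{-2/(d+4)}$ gives the upper bound.

For the lower bound, let $f_0(x)=1+\gamma(\sum_ix_i^2-d/3)$ on the cube, with $\gamma>0$ so small that $1/2\le f_0\le(1+B)/2$. Fix a smooth $\zeta\not\equiv0$ with compact support in $(0,1)^d$ and integral zero. Scale it so that $|\zeta|\le\min(1,B-1)/2$, $\int\zeta^2\le1/16$, and its Hessian has operator norm at most $2\gamma$.

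Let $k=\lceil n^{1/(d+4)}\rceil$, and put $\xi_i(x)=k^{-2}\zeta(kx-i)$ for $i\in\{0,\dots,k-1\}^d$. All the functions $f_0+\sum\pm\xi_i$ are in $\mathcal C_B$, and $\int\xi_i^2/f_0\le1/(8k^{d+4})$. By (7), $R_n(\mathcal C_B)\ge\int|\zeta|/(2k^2)$. □

PROOF OF THEOREM 3. By (3), (5) and Lemmas 8 and 9,

$$c\,\frac{n^{-2/(d+4)}}{r_n}\le\Lambda_n(\mathcal C_B)\le1+C\,\frac{n^{-2/(d+4)}}{r_n}.$$

Substitute the value of $r_n$. □

Tuning succeeds for $d\ge4$ only because the density is bounded and one bandwidth serves all coordinates. If either restriction is dropped, it fails in every dimension.

THEOREM 4. *Let $d\ge2$.*

A. *Allow vector bandwidths $h=(h_1,\dots,h_d)$ in the definitions of $J_n$ and $\Lambda_n$, with $K_h(u)=K(u_1/h_1,\dots,u_d/h_d)/\prod_ih_i$. Then, for $1<B<\infty$,*
$$\Lambda_n(\mathcal C_B)\asymp n^{d/(2d+8)}.$$

B. *With scalar bandwidths and $K$ positive at the origin, $\Lambda_n(\mathcal C_\infty)\asymp\sqrt n$. The same holds for the class of all densities.*

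PROOF. *Part A.* The proofs of Lemmas 2 and 3 apply to vector bandwidths, with rational vectors in place of rationals. Put $\delta_i=\min(x_i,1-x_i)$. By Jensen's inequality, the bias at $x$ is nonnegative for $h=(\delta_1,\dots,\delta_d)$. Where $f(x)>0$, the argument of Lemma 5 yields an unbiased bandwidth $\lambda(\delta_1,\dots,\delta_d)$ with $\lambda\ge1$. Its error is at most $(\kappa B/(n\prod_i\delta_i))^{1/2}$, which is integrable over the cube. Hence $J_n(f)\asymp1/\sqrt n$ uniformly on $\mathcal C_B$. Now use (3), (5) and Lemma 9.

*Part B.* The upper bound is (3). On the positive orthant, write $|x|=x_1+\dots+x_d$. Let $q(v)=c_0(2-v)_+^2$, where $c_0$ makes $q(|x|)$ a density on the orthant. Take a smooth $\zeta\not\equiv0$ with compact support in $(1,3/2)$ and $\int\zeta(|x|)\,dx=0$. Scale it so that $q\pm\zeta$ are convex and $\int\zeta(|x|)^2/q(|x|)\,dx\le1/8$. Consider the densities

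$$f(x)=\frac1n\sum_{j=0}^{n-1}2^{-jd}\,(q+\theta_j\zeta)(2^{-j}|x|),\qquad\theta_j=\pm1,$$

on the orthant. They are convex, nonincreasing in $|x|$, and zero for $|x|\ge2^n$. A common dilation, which affects neither $J_n$ nor $R_n$, puts them in $\mathcal C_\infty$. By (7), their minimax risk is at least a positive constant. By (5), it remains to prove that $J_n(f)\le C/\sqrt n$.

Summing geometric series gives $f(x)\le C_0/n$ and $|x|^df(x)\le C_0/n$, for a constant $C_0$. With $a,b,r$ as in (2), fix an integer $m\ge C_0/(ar^d)$. Let

$$S=\{x:|x|\ge2^m,\ f(x)>0\},\qquad F(x)=\mathbf P\{|X_1|\le|x|\}.$$

Then $\int_{S^c}f\le C/n$. On $S$ we have $F\ge m/n$, because the first $m$ components live on $\{|y|\le2^m\}$.

For $x\in S$, define $h_0$ by $h_0^d=aF(x)/f(x)$. Then $rh_0\ge|x|$. So $a\le h^dK_h(x-y)\le b$ for all $h\ge h_0$ and all $y$ in the orthant with $|y|\le|x|$. Consequently $f*K_{h_0}(x)\ge aF(x)/h_0^d=f(x)$, and for $h\ge h_0$,

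$$\int K_h(x-y)^2f(y)\,dy\le\frac{b^2F(x)}{h_0^{2d}}+\frac{\kappa f(x)}{h_0^d}\le\frac{Cf(x)^2}{F(x)} .$$

Since $F(X_1)$ is uniform on $(0,1)$, we have $\int f/\sqrt F=2$. Lemma 5 now gives $J_n(f)\le C/\sqrt n$. □

## 5. Remarks on kernels that take negative values.

For kernels of order $2s$, Devroye and Lugosi (2000, Section 4) proposed the lower bound $n^{1/(8s+2)}$, on a class of densities adapted to the kernel. Theorem 1 shows that the worst case does not improve with the order. On $\mathcal F_{7/3}$ itself, every symmetric square-integrable kernel of bounded support has a price of at least $cn^{1/10}$. If it is positive at the origin, its price on $\mathcal F_\infty$ is at least $c\sqrt n$.

The upper bounds, in contrast, need the condition $K\ge0$. Fix $7/3\le B<\infty$. Let $K(u)=B$ for $|u|\le1$, $K(u)=1/2-B$ for $1<|u|\le2$, and $K(u)=0$ elsewhere. Suppose that $f\in\mathcal F_B$ lives on an interval of length $l$ with $l\sup f\le B$. Where $f(x)>0$, the bandwidth $h(x)=B/f(x)$ is at least $l$. All observations then fall under the flat top of the kernel, and $f_{n,h(x)}(x)=f(x)$ almost surely. The points with $f(x)=0$ contribute arbitrarily little, as in Lemma 5. Thus $J_n(f)=0$ throughout $\mathcal F_B$. Since $R_n(\mathcal F_B)>0$, the price of tuning this kernel is infinite for every $n$.
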